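# Worst-Case Uniform Rates for Optimally Tuned Fourier Series Regression, and Steklov's Problem at Every Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the best uniform convergence rate that Fourier series least squares can guarantee when the number of terms is chosen from the data. There is one periodic regressor, whose density satisfies only $\sup f/\inf f\le\kappa$. The regression function has Hölder smoothness $s\ge1$, and the errors have bounded conditional fourth moments. The worst-case rate is exactly Stone's rate for smoothness $s-\gamma/2$, where $\gamma\in(0,1/2)$ solves $\pi\gamma+\cot\pi\gamma=\frac\pi2\frac{\kappa+1}{\kappa-1}$. Under one fixed data-generating process, every rule for choosing the number of terms is slower than the partitioning estimator by a power of the sample size.

The same methods show how fast orthonormal polynomials on the circle can grow at all degrees simultaneously. A positive nondecreasing sequence $\lambda_k$ bounds their uniform norms from below, up to a constant and for some weight between $1$ and $\kappa$, if and only if $\sum_k\lambda_k^{2/\gamma}k^{-2}<\infty$. For measures bounded only from below, the critical exponent is $1/4$.

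**Keywords:** nonparametric estimation, series estimation, partitioning, tuning parameter selection, uniform convergence rates, orthogonal polynomials.

**JEL Classification:** C14.

## 1 INTRODUCTION

Uniform convergence rates for regression estimators are a basic input to nonparametric and semiparametric inference. Cattaneo and Farrell (2013) proved that the partitioning estimator attains the optimal uniform rate of Stone (1982) when the density of the regressors is merely bounded and bounded away from zero. The bounds then known for general series estimators (Newey 1997; de Jong 2002) were slower. Splines and wavelets were later shown to be optimal as well, but these bases are also local. This leaves the question of whether a global basis is really worse, or only needs to be tuned with more care.

This paper answers the question for Fourier series with one regressor. This basis is the natural test case. It has no boundary effects, and under a uniform design it attains Stone's rate up to a logarithm. An unfavorable design for each prescribed number of terms would not settle the matter, because the design is fixed first and the researcher chooses the number of terms after seeing the data. We therefore study the error of the best fit in the whole sequence of series fits.

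Let the density have ratio at most $\kappa>1$ between its upper and lower bounds, and let $\gamma=\gamma(\kappa)$ be the unique solution in $(0,1/2)$ of

$$\pi\gamma+\cot(\pi\gamma)=\frac\pi2\cdot\frac{\kappa+1}{\kappa-1}.\tag{1}$$

There are three main results.

First, we find how many degrees can be badly biased at the same time. For regression functions of Hölder smoothness $s$, the $j$-th largest uniform bias among the degrees $N,\dots,2N-1$ has worst-case order $N^{-s}(N/\sqrt j)^\gamma$, for all $1\le j\le N$.

Second, for $s\ge1$ and bounded conditional fourth moments, the optimally tuned estimator has the exact worst-case rate

$$\rho_n=\Big(\frac{\log n}{n}\Big)^{\frac{s-\gamma/2}{2(s-\gamma/2)+1}}.\tag{2}$$

A degree fixed in advance loses $\gamma$ derivatives in its bias, so tuning recovers exactly half of the loss. A feasible selector attains (2). Up to a logarithmic factor, a single distribution forces this rate on every selector at all large sample sizes.

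Third, we solve an every-degree form of Steklov's problem on the growth of orthonormal polynomials on the circle. For weights bounded on both sides we give a necessary and sufficient summability condition. For measures bounded only from below we find the exponent $1/4$, which is half the single-degree exponent of Aptekarev, Denisov, and Tulyakov (2016).

Section 2 describes the model and earlier work. Section 3 gives the convergence rates, and Section 4 the results on orthonormal polynomials. All proofs are in the appendix.

## 2 THE SERIES ESTIMATOR AND THE LITERATURE

### 2.1 THE SERIES ESTIMATOR

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with normalized Lebesgue measure $m$. Fix $\kappa>1$, and let $\mathcal W$ be the set of measurable $w$ on $\mathbb T$ with $1\le w\le\kappa$. For $s>0$, let $\mathcal H^s$ be the unit Hölder ball on $\mathbb T$. Its members have derivatives of orders $0,\dots,\lceil s\rceil-1$ bounded by one, and the last of these is Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant one.

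**Assumption 1.**

- (a) $(Y_i,X_i)$, $i=1,\dots,n$, are i.i.d. copies of $(Y,X)$, with $X\in\mathbb T$.
- (b) The density of $X$ is proportional to some $w\in\mathcal W$.
- (c) $\mu(x)=\mathbb E[Y\mid X=x]$ belongs to $\mathcal H^s$, with $s\ge1$.
- (d) $\varepsilon=Y-\mu(X)$ satisfies $\mathbb E[\varepsilon^4\mid X]\le3$.

Let $\mathcal P$ be the class of these distributions.

**Remarks on Assumption 1.**

- i. Part (b) is the density condition of Cattaneo and Farrell (2013), with the ratio of the bounds made explicit. No continuity is imposed, and the densities in our lower bounds are discontinuous.
- ii. Part (c) makes $\mu$ periodic, which is the favorable case for this basis. Power series and multiple regressors are not treated.
- iii. The constant in part (d) is a normalization that admits standard normal errors.

Let $\mathcal T_K$ be the real trigonometric polynomials of degree at most $K$. For $0\le K\le(n-1)/2$, the series estimator

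$$\hat\mu_K=\arg\min_{g\in\mathcal T_K}\sum_{i=1}^n(Y_i-g(X_i))^2$$

is almost surely unique. Its population counterpart is $\Pi_K\mu$, where $\Pi_K$ is the orthogonal projection onto $\mathcal T_K$ in $L_2(w\,dm)$. The uniform bias and the oracle error are

$$B_K=\|\mu-\Pi_K\mu\|_\infty,\qquad R_n=\min_{0\le K\le(n-1)/2}\|\hat\mu_K-\mu\|_\infty .$$

A lower bound on $R_n$ applies to every rule for choosing $K$, including rules that use the true distribution.

The exponent $\gamma$ increases from $0$ to $1/2$ as $\kappa$ increases from $1$ to $\infty$. For example, $\gamma(2)\approx0.07$, $\gamma(10)\approx0.22$, and $\gamma(100)\approx0.36$.

### 2.2 RELATED LITERATURE

Belloni, Chernozhukov, Chetverikov, and Kato (2015) and Chen and Christensen (2015) bound the uniform error of a series estimator through the Lebesgue constant of its projection. For partitioning, splines (Huang 2003), and wavelets, this constant is bounded whenever the density is bounded above and below. For Fourier series, Belloni et al. (2015, Example 3.7) record a logarithmic bound under the uniform density.

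The closest earlier results concern Steklov's conjecture that polynomials orthonormal for a weight bounded from below are bounded. Rakhmanov (1979) disproved it. Aptekarev, Denisov, and Tulyakov (2016) showed that the largest possible uniform norm at degree $k$ is of order $\sqrt k$. For $1\le w\le\kappa$, Denisov (2018) proved that power growth is still possible. His lower bounds, with upper bounds that he credits to Nazarov, show that the exponent is of order $\kappa-1$ for $\kappa$ near one. For large $\kappa$ they place it between $\frac12-C\kappa^{-1/4}$ and $\frac12-c\kappa^{-1}$. Alexis, Aptekarev, and Denisov (2022) give $L_p$ bounds for Muckenhoupt weights.

Those lower bounds hold at one prescribed degree or along a subsequence, which a selector could avoid. We need the exact single-degree exponent as an input, and derive it in Lemmas A.1, A.2 and A.4. The subject of this paper is the joint behavior of all degrees. A linear analogue is Busko's (1970) construction of functions that no subsequence of their ordinary Fourier sums approximates uniformly.

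Several tools are adapted from elsewhere:

- The superharmonic majorant in Lemma A.1 follows the method of Pichorides (1972).
- Lemma A.3 is an entropy estimate in the spirit of Khrushchev (2001) and Bessonov and Denisov (2021).
- Lemma A.5 plays the role of the localization principle used by Denisov (2018). The constants in that principle depend on the arc, while ours must remain fixed as the arc shrinks.
- The proof of Theorem 4 localizes reproducing kernels in the manner of Lubinsky (2009).

## 3 CONVERGENCE RATES

In this section $c$, $C$ and $N_0$ are positive constants that depend only on $\kappa$ and $s$.

### 3.1 UNIFORM BIAS ACROSS DEGREES

Let $B_N^{(j)}(w,\mu)$ be the $j$-th largest of $B_N,B_{N+1},\dots,B_{2N-1}$.

**Theorem 1.** *Let $s>0$. For all $N\ge N_0$ and $1\le j\le N$,*

$$c\,N^{-s}\Big(\frac N{\sqrt j}\Big)^{\gamma}\le\sup_{w\in\mathcal W,\ \mu\in\mathcal H^s}B_N^{(j)}(w,\mu)\le C\,N^{-s}\Big(\frac N{\sqrt j}\Big)^{\gamma}.$$

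At $j=1$ the order is $N^{\gamma-s}$. At $j=N$, which is the best degree in the range, it is $N^{\gamma/2-s}$.

The square root has a simple source. If the density oscillates suitably on an arc of length $y$, it resonates with about $1/y$ consecutive degrees and inflates their bias by $(Ny)^\gamma$. The circle has room for about $1/y$ such arcs. Hence $j\approx y^{-2}$ degrees can be affected, and the theorem shows that no other arrangement does worse.

Different degrees fail at different locations. The proof also shows that, at any single point $x$, at least half of the degrees in the range satisfy $|\mu(x)-\Pi_K\mu(x)|\le CN^{-s}$.

### 3.2 UNIFORM CONVERGENCE UNDER OPTIMAL TUNING

**Theorem 2.** *Let $s\ge1$, and let $\rho_n$ be given by (2). As $n\to\infty$:*

- *(a) $\sup_{\mathbb P\in\mathcal P}\mathbb P[R_n>C\rho_n]\to0$.*
- *(b) $\sup_{\mathbb P\in\mathcal P}\mathbb P[R_n>c\rho_n]\to1$.*
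- *(c) There is one $\mathbb P\in\mathcal P$, not depending on $n$ and with standard normal errors independent of $X$, such that $\mathbb P[R_n>\rho_n(\log n)^{-1/5}]\to1$.*

Parts (a) and (b) match, including the logarithm. Part (c) gives up a small power of the logarithm in order to keep the distribution fixed.

For comparison, let $\tilde\mu$ be the partitioning estimator with polynomials of degree $\lceil s\rceil-1$ on about $(n/\log n)^{1/(2s+1)}$ equal cells. Under Assumption 1,

$$\|\tilde\mu-\mu\|_\infty=O_p\big((\log n/n)^{s/(2s+1)}\big)$$

(Cattaneo and Farrell 2013, Theorem 2). Under the distribution in part (c), this estimator therefore beats every Fourier fit by a power of $n$.

Partitioning also supplies a feasible selector. Let $\hat K$ minimize $\|\hat\mu_K-\tilde\mu\|_\infty$. By the triangle inequality,

$$\|\hat\mu_{\hat K}-\mu\|_\infty\le R_n+2\|\tilde\mu-\mu\|_\infty=O_p(\rho_n).$$

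## 4 STEKLOV'S PROBLEM AT EVERY DEGREE

For a finite measure $\sigma\ge m$ on $\mathbb T$, let $\varphi_0,\varphi_1,\dots$ be the polynomials in $z=e^{it}$ that are orthonormal in $L_2(\sigma)$ and have positive leading coefficients. At each point of the circle, the average of $|\varphi_0|^2,\dots,|\varphi_k|^2$ is at most one. Their uniform norms can nevertheless all be large.

**Theorem 3.** *Let $(\lambda_k)_{k\ge1}$ be positive and nondecreasing. The following are equivalent.*

- *(a) For some $w\in\mathcal W$, the polynomials of $\sigma=w\,m$ satisfy $\inf_{k\ge1}\|\varphi_k\|_\infty/\lambda_k>0$.*
- *(b) $\sum_k\lambda_k^{2/\gamma}k^{-2}<\infty$.*

For example, growth of order $k^{\gamma/2}(\log k)^{-a}$ at every large degree is possible if and only if $a>\gamma/2$.

For $M>1$, let $\mathcal S_M$ be the measures with $\sigma\ge m$ and $\sigma(\mathbb T)\le M$. After normalization, this is the Steklov class with lower bound $1/M$.

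**Theorem 4.** *Let $M>1$.*

- *(a) If $\sigma\in\mathcal S_M$, $(\lambda_k)$ is positive and nondecreasing, and $\inf_{k\ge1}\|\varphi_k\|_\infty/\lambda_k>0$, then $\sum_k\lambda_k^4k^{-2}<\infty$. In particular, $\liminf_kk^{-1/4}\|\varphi_k\|_\infty=0$ for every $\sigma\in\mathcal S_M$.*
- *(b) There are $\sigma\in\mathcal S_M$ and $c>0$ such that $\|\varphi_k\|_\infty\ge ck^{1/4}/\log k$ for all $k\ge2$.*

The exponent $1/4$ is thus exact. The power of the logarithm is not determined here.

## A PROOF OF THEOREMS

Unless stated otherwise, $c$ and $C$ depend only on $\kappa$ and $s$, or on $M$ for measures in $\mathcal S_M$. Note that $w\,m\in\mathcal S_\kappa$ for $w\in\mathcal W$. On $\mathbb T$, $|t-x|$ denotes arc distance. Put $\alpha=\pi\gamma$ and $\tau=\pi/2-\alpha$, so that (1) becomes

$$\tan\tau-\tau=\pi/(\kappa-1).\tag{A.1}$$

Write $\mathsf P_y[g](x)$ for the Poisson integral of a function or measure $g$ at $e^{ix-y}$. For a periodic function, this is its convolution on $\mathbb R$ with $y/(\pi(u^2+y^2))$.

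Fix a real even Schwartz function $V$ whose Fourier transform equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Put $V_K(u)=KV(Ku)$. For $\mu\in\mathcal H^s$ and $K\ge1$, we have $V_K*\mu\in\mathcal T_K$ and $\|\mu-V_K*\mu\|_\infty\le CK^{-s}$.

For $\sigma\in\mathcal S_M$, define

$$\varphi_k^*(z)=z^k\overline{\varphi_k(1/\bar z)},\qquad b_k=\varphi_k/\varphi_k^*,\qquad\psi_k(t)=e^{-ikt/2}\varphi_k(e^{it})\quad(t\in\mathbb R).$$

Since $\psi_k=V_k*\psi_k$ for $k\ge1$, the Cauchy–Schwarz inequality gives

$$|\psi_k(x)|^2\le C\,\mathsf P_{1/k}[|\psi_k|^2](x).\tag{A.2}$$

We use five standard facts, for which Simon (2005) is a general reference.

**(F1)** The polynomial $\varphi_k^*$ has no zeros in the closed disc, and $|b_k|<1$ in the open disc for $k\ge1$. The leading coefficients $\varphi_k^*(0)$ are nondecreasing and lie in $[M^{-1/2},1]$. The Szegő recursion gives $|\varphi_{k+1}|\le2\sqrt M|\varphi_k|$ on the circle, and

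$$|\varphi_{k+1}^*|^2-|\varphi_{k+1}|^2=|\varphi_k^*|^2-|z\varphi_k|^2.$$

**(F2)** (Christoffel–Darboux.) The reproducing kernel of $\mathcal T_K$ in $L_2(\sigma)$ is

$$D_K(x,t)=\frac{\Delta(x,t)}{\sin\frac{x-t}2},\qquad\Delta(x,t)=\operatorname{Im}\big(\psi_{2K+1}(x)\overline{\psi_{2K+1}(t)}\big).$$

Also $D_K(x,x)=\sum_{l\le2K}|\psi_l(x)|^2$, and $\sum_{l\le k}|\psi_l(x)|^2\le k+1$ because $\sigma\ge m$.

**(F3)** (Szegő quadrature; Jones, Njåstad, and Thron 1989.) For complex $a\ne0$, the function $\operatorname{Re}(a\psi_k)$ has $k$ simple zeros in $[0,2\pi)$. A positive measure $\nu$ on these zeros satisfies $\int e^{ijt}d\nu=\int e^{ijt}d\sigma$ for $|j|\le k-1$.

**(F4)** (Khrushchev 2001.) There is an analytic $f_k$ on the disc, with $|f_k|\le1$, such that

$$\mathsf P_y[|\psi_k|^2\sigma](x)=\operatorname{Re}\frac{1+zb_k(z)f_k(z)}{1-zb_k(z)f_k(z)},\qquad z=e^{ix-y}.$$

**(F5)** (Sieving.) Let $\sigma^0$ consist of $L$ compressed copies of $\sigma$, with the same total mass, so that a density $v(t)$ becomes $v(Lt)$. Its orthonormal polynomials are $\varphi^0_{Lk+j}(z)=z^j\varphi_k(z^L)$ for $0\le j<L$.

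### A.1 PRELIMINARY LEMMAS

The first three lemmas lead to the upper bounds, and the next three to the lower bounds.

**Lemma A.1.** *There is a continuous function $U$ on $\{\operatorname{Re}\zeta\le\kappa\}$, superharmonic in the interior, such that $|U|\le\pi/2$, $U(\zeta)\le\alpha+C|\zeta|$, and $U(\zeta)\ge\arg\zeta$ whenever $1\le\operatorname{Re}\zeta\le\kappa$.*

*Proof.* The Schwarz–Christoffel map $\Theta(\xi)=\xi-\log\xi$ takes the upper half-plane conformally onto $\{\operatorname{Im}>-\pi\}\setminus[1,\infty)$. Put $\xi_0=1+i\tan\tau$ and

$$\Psi(\xi)=\frac{i(\kappa-1)}\pi\big(\Theta(\xi)-\Theta(\xi_0)\big).$$

By (A.1), $\operatorname{Re}\Psi(\xi)=1+\frac{\kappa-1}\pi(\arg\xi-\operatorname{Im}\xi)$. The image of $\Psi$ is $\{\operatorname{Re}\zeta<\kappa\}$ with a vertical half-line $S\subset\{\operatorname{Re}\zeta=1\}$ removed. The negative axis is mapped onto $\{\operatorname{Re}\zeta=\kappa\}$, and the intervals $(0,1)$ and $(1,\infty)$ onto the two sides of $S$. Define

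$$U(\Psi(\xi))=\frac\pi2+\arg\frac{\Theta(\xi)-\Theta(\xi_0)}{\xi-\xi_0}-\arg(\xi-\bar\xi_0).$$

The difference quotient is an average of $\Theta'(\xi)=1-1/\xi$, which has positive imaginary part. Both arguments therefore lie in $(0,\pi)$, and $U$ is bounded and harmonic off $S$. Modulo $2\pi$,

$$U(\Psi(\xi))\equiv\arg\Psi(\xi)-\arg Q(\xi),\qquad Q(\xi)=(\xi-1)^2+\tan^2\tau.$$

For real $\xi\ne0$ we have $Q(\xi)>0$ and $U-\arg\Psi\in(-\pi,2\pi)$, so $U=\arg\Psi$. Hence $U$ extends continuously to the closed half-plane, and $|U|\le\pi/2$ by the Poisson representation in $\xi$. Wherever $\operatorname{Re}\Psi>0$, it follows that

$$U-\arg\Psi=-\arg Q,\tag{A.3}$$

with principal arguments.

If $\operatorname{Im}\xi>0$ and $\operatorname{Re}\Psi(\xi)\ge1$, then $\operatorname{Im}\xi\le\arg\xi$, which implies $\operatorname{Re}\xi\le1$. Then $\operatorname{Im}Q\le0$, and (A.3) gives $U\ge\arg\Psi$.

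Next, take a point of $S$ with preimages $0<\xi_-<1<\xi_+$. Since $\Theta(\xi_-)=\Theta(\xi_+)$, the logarithmic mean of $\xi_-$ and $\xi_+$ is one, and so $\xi_-\xi_+\le1$. By (A.3), the two normal derivatives of $U-\arg\zeta$, directed away from $S$, have sum

$$\frac{2\pi}{\kappa-1}\Big(\frac{\xi_-}{Q(\xi_-)}-\frac{\xi_+}{Q(\xi_+)}\Big).$$

This is negative, because

$$\frac{Q(\xi_+)}{\xi_+}-\frac{Q(\xi_-)}{\xi_-}=(\xi_+-\xi_-)\Big(1-\frac{1+\tan^2\tau}{\xi_-\xi_+}\Big)<0.$$

Thus $U$ is superharmonic across $S$. The tip of $S$ is removable, since $U$ is continuous there.

Finally, $U$ is harmonic near $0=\Psi(\xi_0)$, and $U(0)=\arg(1-1/\xi_0)=\alpha$. With boundedness, this gives $U(\zeta)\le\alpha+C|\zeta|$. $\square$

**Lemma A.2.** *Let $\sigma=w\,m$ with $w\in\mathcal W$.*

*(a) For $k\ge2$ and $y\ge1/k$, $\ |\psi_k(x)|^2\le C(ky)^{2\gamma}\,\mathsf P_y[|\psi_k|^2w](x)$.*

*(b) For $K\ge1$ and $y\ge1/K$,*

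$$\int_{|t-x|\le y}|D_K(x,t)|\,dm(t)\le C(Ky)^\gamma,\qquad\int_{|t-x|\ge y}D_K(x,t)^2\,dm(t)\le\frac{C(Ky)^{2\gamma}}y.$$

*Proof.* Let $p=\operatorname{Re}(a\psi_k)$ with $a\neq0$. We first show that, for $y,y'\ge1/k$,

$$\mathsf P_y[p^2w](x)\le C\max(y/y',y'/y)^{2\gamma}\,\mathsf P_{y'}[p^2w](x).\tag{A.4}$$

With $\nu$ from (F3), define

$$H(z)=\int\frac{e^{it}+z}{e^{it}-z}\,(w\,dm-d\nu),\qquad G(z)=\frac{(a\varphi_k+\bar a\varphi_k^*)^2}{4z^k}\,H(z).$$

By (F3), $H$ vanishes to order at least $k$ at zero, so $G$ is analytic in the disc. The factor multiplying $H$ equals $p^2$ on the circle and cancels the poles created by $\nu$. Hence $G$ is in the Hardy space $H^2$. Almost everywhere on the circle, $\operatorname{Re}H=w$ and $G=p^2H$. It follows that

$$\operatorname{Re}G(e^{ix-y})=\mathsf P_y[p^2w](x)>0,$$

and that $\arg G$ is the Poisson integral of the boundary values of $\arg H$.

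Since $\nu\ge0$ is nonzero, $\operatorname{Re}H<\kappa$ in the disc. So $U\circ H$ is bounded and superharmonic, and its boundary values dominate $\arg H$. Therefore $\arg G\le U(H)$ in the disc. In the same way, $-\arg G\le U(\bar H)$.

The Schwarz lemma gives $|H/(2\kappa-H)|\le|z|^k$. Hence $\vartheta(x,y)=\arg G(e^{ix-y})$ satisfies

$$|\vartheta(x,y)|\le\alpha+Ce^{-ky},\qquad y\ge1/k.\tag{A.5}$$

A harmonic function bounded by $\beta$ in a half-plane has horizontal derivative at most $2\beta/(\pi d)$ at distance $d$ from the boundary. For $y\ge4/k$, apply this above the height $\sqrt{y/k}$. The Cauchy–Riemann equations give

$$\big|\partial_y\log|G(e^{ix-y})|\big|\le\frac{2(\alpha+Ce^{-\sqrt{ky}})}{\pi(y-\sqrt{y/k})}\le\frac{2\gamma}y+\frac C{y\sqrt{ky}}.$$

The last term has bounded integral over $[4/k,\infty)$. By (A.5) and $\alpha<\pi/2$, there is $C_0\ge4$ such that $|G|\le C\operatorname{Re}G$ for $y\ge C_0/k$. This proves (A.4) above that height. Harnack's inequality covers the heights between $1/k$ and $C_0/k$.

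Part (a) follows from (A.2) and from (A.4) applied to $\operatorname{Re}\psi_k$ and $\operatorname{Im}\psi_k$.

For (b), take $k=2K+1$ and $p(t)=\Delta(x,t)=\sin\frac{x-t}2\,D_K(x,t)$. The Poisson kernel of the disc at radius $e^{-1/k}$, multiplied by $\sin^2\frac{x-t}2$, is at most $C/k$. Also $\int D_K(x,\cdot)^2w\,dm=D_K(x,x)\le k$. Hence $\mathsf P_{1/k}[p^2w](x)\le C$, and (A.4) gives

$$\int_{y\le|t-x|\le2y}D_K(x,t)^2\,dm\le\frac Cy\,\mathsf P_y[p^2w](x)\le\frac{C(Ky)^{2\gamma}}y.$$

Summing over larger dyadic scales, with $\gamma<1/2$, gives the second bound. For the first, apply Cauchy–Schwarz on each smaller dyadic scale and use $\gamma>0$. The remaining arc $|t-x|\le2/K$ contributes at most $C$. $\square$

Call $k$ *$y$-regular* if $\sup_x\mathsf P_y[|\psi_k|^2\sigma](x)\le3$.

**Lemma A.3.** *Let $\sigma\in\mathcal S_M$. There are $d_l\ge0$ with $\sum_ld_l\le\log M$ and the following property. If $N\ge N_0(M)$ and $N^{-3/4}\le y\le1$, then at most $Cy^{-2}\mathcal E_N$ integers $k\in[N,4N]$ fail to be $y$-regular, where $\mathcal E_N=\sum_{N/2\le l<4N}d_l$.*

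*Proof.* Put $d_l=2\log(\varphi_{l+1}^*(0)/\varphi_l^*(0))$. By (F1), these are nonnegative and have sum at most $\log M$. For $k\ge1$, let $u_k$ be the mean of $-\log(1-|b_k|^2)$ on the circle $|z|=e^{-y/2}$. By (F1),

$$|\varphi_{k+1}^*|^2(1-|b_{k+1}|^2)=|\varphi_k^*|^2(1-|zb_k|^2).$$

Take logarithms and average over that circle. The function $\log|\varphi_k^*|$ is harmonic, and $-\log(1-e^{-y}u)\le-e^{-y}\log(1-u)$ for $0\le u<1$ by convexity. Hence

$$u_1=d_0-\log(1-e^{-y}),\qquad u_{k+1}\le d_k+e^{-y}u_k.$$

For $k\ge N$, iteration gives

$$u_k\le\sum_{N/2\le l<k}e^{-(k-1-l)y}d_l+e^{-(N/2-1)y}\log(2M/y).\tag{A.6}$$

As $N\to\infty$, the last term is $o(y)$ uniformly in the stated range of $y$.

If $k$ is not $y$-regular, (F4) shows that $|b_k|>1/2$ somewhere on $|z|=e^{-y}$. By subharmonicity, $|b_k|^2\le Cu_k/y$ on that circle. So the sum in (A.6) is at least $cy$. Added over $k\in[N,4N]$, these sums total at most $2\mathcal E_N/y$, which proves the claim. $\square$

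**Lemma A.4.** *For each integer $h\ge h_0(\kappa)$ there are $v_h\in\mathcal W$ and a phase $\theta_h$ with the following property. Let $\chi_h$ be the residual of $\cos(ht+\theta_h)$ after projection onto $\mathcal T_{h-1}$ in $L_2(v_h\,dm)$. Then $|\chi_h(0)|\ge ch^\gamma$, and the polynomials of $v_h\,m$ satisfy $|\varphi_{2h-1}(1)|\ge ch^\gamma$.*

*Proof.* Let $W$ have period $\pi$, equal $\kappa$ on $(-\pi/2,-\pi/2+\tau)$, and equal one on the rest of a period. Then

$$W(\phi)\cos\phi=\operatorname{Re}(\Gamma e^{i\phi})+\sum_{|l|\ge3}\Gamma_le^{il\phi},\qquad|\Gamma_l|\le C/|l|.$$

Direct integration and (A.1) give

$$\Gamma=1+\frac{\kappa-1}\pi(\tau-e^{-i\tau}\sin\tau)=\frac{\kappa-1}\pi\sin^2\tau\,(\tan\tau+i),$$

so that $\arg\Gamma=\alpha$.

Let $F(z)=((1+z)/(1-z))^\gamma=\sum_{j\ge0}F_jz^j$. The $F_j$ are real, $F_0=1$, and $F\in H^2$. For $0<|t|<\pi$,

$$F(e^{it})=|\cot(t/2)|^\gamma e^{i(\alpha/2)\operatorname{sgn}t}.$$

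The modulus is decreasing on $(0,\pi)$ and is at most $Ct^{-\gamma}$. Splitting at $t=1/|u|$ therefore gives

$$\Big|\int_0^\pi|F(e^{it})|e^{iut}dt\Big|\le C|u|^{\gamma-1},\qquad|u|\ge1.\tag{A.7}$$

In particular, $|F_j|\le Cj^{\gamma-1}$ for $j\ge1$.

Put $\phi(t)=h|t|-\alpha/2$, $v=W(\phi)$, and $g=\operatorname{Re}(e^{iht}\bar F)=|F|\cos\phi$. Because $\arg\Gamma=\alpha$,

$$vg=|\Gamma|\operatorname{Re}(e^{iht}F)+|F|\sum_{|l|\ge3}\Gamma_le^{il\phi}.$$

The first term has no frequencies in $(-h,h)$. By (A.7), the Fourier coefficients of the second term at those frequencies are at most $C\sum_{l\ge3}l^{-1}((l-1)h)^{\gamma-1}\le Ch^{\gamma-1}$. So the projection of $g$ onto $\mathcal T_{h-1}$ in $L_2(v\,dm)$ has norm at most $Ch^{\gamma-1/2}$.

The polynomial $\sum_{j=0}^hF_j\cos((h-j)t)$ is within $Ch^{\gamma-1/2}$ of $g$ in $L_2$. It differs from $\cos ht$ by an element of $\mathcal T_{h-1}$. Hence the residual $\chi$ of $\cos ht$ satisfies

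$$\|\chi-g\|_2\le Ch^{\gamma-1/2}.$$

For $2\pi\le C_1\le h$, the $L_2$ norm of $g$ on $[0,C_1/h]$ is at least $c(C_1/h)^{1/2-\gamma}$. Take $C_1$ to be a large constant. Then $\chi$ has norm at least $h^{\gamma-1/2}$ on this interval, so $|\chi|\ge ch^\gamma$ at some point. Translate that point to zero to obtain $v_h$ and $\theta_h$.

Finally, the residual of $e^{iht}$ is $e^{-i(h-1)t}\varphi_{2h-1}(e^{it})/\varphi^*_{2h-1}(0)$. Its modulus dominates $|\chi_h|$, and (F1) gives the last claim. $\square$

We next place many compressed copies of this example on one circle. Fix a smooth function $\Omega$ that equals one on $[-1,1]$ and is supported in $(-2,2)$. Let $A\ge8\pi$ be a constant, to be chosen in Lemma A.5. For integers $h\ge h_0$ and $L\ge A$, an *$(h,L)$-patch* centered at $x_0$ is the arc $\{x_0+t:|t|<2A/L\}$, on which we set

$$w(x_0+t)=v_h(Lt),\qquad\mu(x_0+t)=c_s(hL)^{-s}\,\Omega(Lt/A)\cos(hLt+\theta_h).$$

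Given finitely or countably many disjoint patches, put $w=1$ and $\mu=0$ elsewhere. The derivative of order $l$ of each piece of $\mu$ is at most $C_lc_s(hL)^{l-s}$, and the pieces have disjoint supports. Hence $\mu\in\mathcal H^s$ for a small $c_s>0$ that depends only on $s$, and not on $A$.

Say that the patch *serves* $K$ if

$$2h-\tfrac34\le\frac{2K+1}L\le2h-\tfrac14.\tag{A.8}$$

**Lemma A.5.** *The constant $A=A(\kappa,s)$ can be chosen so that, whenever an $(h,L)$-patch serves $K$,*

$$\|\varphi_{2K+1}\|_\infty\ge ch^\gamma\qquad\text{and}\qquad B_K\ge cK^{-s}h^\gamma,$$

*whatever the other patches are.*

*Proof.* Take $x_0=0$. Constants in this proof do not depend on $A$. By (A.8), $L(h-1)\le K<Lh$. Let $w^0(t)=v_h(Lt)$ on the whole circle, and mark the objects belonging to $w^0$ with a superscript $0$. Put

$$x_a=\frac{2\pi a}L\quad(a=-1,0,1),\qquad\omega=\frac{\pi(2K+1)}L.$$

Let $z_h$ be the value at $1$ of the orthonormal polynomial of degree $2h-1$ for $v_h$, and put $\beta=|z_h|^2\ge ch^{2\gamma}$. By (F5), $\psi^0_{2K+1}(x_a)=e^{i\omega a}z_h$. By (A.8), $|\cos\omega|\le1/\sqrt2$.

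*Step 1: three coefficients that are determined locally.* Define

$$q_{-1}=\Delta(x_1,x_0),\qquad q_0=\Delta(x_{-1},x_1),\qquad q_1=\Delta(x_0,x_{-1}).$$

For the weight $w^0$ these equal $\beta(\sin\omega,-\sin2\omega,\sin\omega)$, with sum $2\beta\sin\omega(1-\cos\omega)$.

The reproducing properties of the two kernels give

$$D_K(x,x')-D_K^0(x,x')=\int D_K(x,t)D_K^0(x',t)(w^0-w)\,dm(t).$$

The integrand vanishes for $|t|\le A/L$. By Cauchy–Schwarz and Lemma A.2(b), the difference at any two of the points $x_a$ is at most $CLh^{2\gamma}A^{2\gamma-1}$. Hence $|q_a-q_a^0|\le C\beta A^{2\gamma-1}$. For large $A$,

$$|q_a|\le2\beta,\qquad|q_1|\ge\beta/2,\qquad\Big|\sum_aq_a\Big|\ge\beta/4.\tag{A.9}$$

Since $|q_1|\le\|\varphi_{2K+1}\|_\infty^2$, the first claim follows.

*Step 2: a kernel with extra decay.* The $q_a$ are the $2\times2$ determinants of the three vectors $\psi_{2K+1}(x_a)\in\mathbb R^2$. Therefore $\sum_aq_a\psi_{2K+1}(x_a)=0$, and $\sum_aq_a\Delta(x_a,t)=0$ for every $t$. For $0<|t|\le\pi$, it follows that

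$$T(t):=\sum_aq_aD_K(x_a,t)=\sum_aq_aD_K(x_a,t)\Big(1-\frac{\sin((t-x_a)/2)}{\sin(t/2)}\Big).$$

The factor in parentheses is at most $C/(L|t|)$ in absolute value. For $y\ge A/(2L)$, Lemma A.2(b) now gives

$$\|T\|_{L_2(y<|t|\le2y)}\le C\beta\,(Ly)^{-1}(Ky)^\gamma y^{-1/2}.\tag{A.10}$$

*Step 3: the bias.* On the whole circle define

$$\mu^0(t)=c_s(hL)^{-s}\cos(hLt+\theta_h),\qquad r^0(t)=c_s(hL)^{-s}\chi_h(Lt).$$

Since $L(h-1)\le K<Lh$, we have $\mu^0-r^0\in\mathcal T_K$, and $r^0w^0$ has no frequencies in $[-K,K]$. Put

$$e=(\mu-\mu^0)-V_K*(\mu-\mu^0).$$

Then $\|e\|_\infty\le CK^{-s}$. If $|t|\le A/(2L)$, then $(\mu-\mu^0)(t-u)$ vanishes for $|u|\le A/(2L)$, and it is at most $C|u|^s$ for all $u$ by Taylor's theorem. The rapid decay of $V$ gives $|e(t)|\le CK^{-s}/(Ah)$ for these $t$.

The residual $r=\mu-\Pi_K\mu$ equals $(I-\Pi_K)(r^0+e)$. As $\int Tr^0w^0\,dm=0$,

$$\sum_aq_ar(x_a)=r^0(0)\sum_aq_a+\sum_aq_ae(x_a)-\int Tew\,dm-\int Tr^0(w-w^0)\,dm.$$

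We bound the terms on the right in turn.

- The first has absolute value at least $c\beta K^{-s}h^\gamma$, by Lemma A.4 and (A.9).
- The second, and the integrals over $|t|\le A/(2L)$, total at most $C\beta K^{-s}(Ah)^{\gamma-1}$, by Lemma A.2(b).
- On $y<|t|\le2y$ with $y\ge A/(2L)$, both $e$ and $r^0$ have $L_2$ norm at most $CK^{-s}y^{1/2}$. For $r^0$ this uses its period $2\pi/L$ and $\|\chi_h\|_2\le\sqrt\kappa$. Summing (A.10) over dyadic $y$ bounds the remaining integrals by $C\beta K^{-s}h^\gamma A^{\gamma-1}$.

For large $A$ the first term dominates. The left side is at most $6\beta B_K$ in absolute value, which proves the second claim. $\square$

**Lemma A.6.** *If $16h^2\le N$, there are at most $16h$ integers $L\in[N/(2h),4N/h]$ such that each $K\in[N,2N)$ satisfies (A.8) for one of them. Consequently, if $0<\delta\le1$ and $N\delta\ge C$, all $K\in[N,2N)$ can be served by patches with $h\ge c\sqrt{N\delta}$ and total length at most $\delta$.*

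*Proof.* Cover the integers in $[N,2N)$ by at most $16h$ intervals $[K_1,K_1+N/(16h)]$, with integers $K_1\in[N,2N)$. For each, let $L=\lfloor(2K_1+1)/(2h-3/4)\rfloor$. Then $L\ge N/(2h)\ge8h$. Every $K$ in the interval satisfies

$$0\le2K+1-L(2h-\tfrac34)\le2h+L/4\le L/2,$$

which is (A.8). The corresponding patches have total length at most $128Ah^2/N$. Take $h=\lfloor(N\delta/(128A))^{1/2}\rfloor$. $\square$

Applying this lemma at every dyadic level gives the following. For any $\delta_i\ge0$ with $\sum_{i\ge1}\delta_i\le1$, there is one pair $(w,\mu)\in\mathcal W\times\mathcal H^s$ such that

$$\min\big(\|\varphi_{2K+1}\|_\infty,\ K^sB_K\big)\ge c(K\delta_i)^{\gamma/2}\quad\text{whenever }2^i\le K<2^{i+1}\text{ and }2^i\delta_i\ge C.\tag{A.11}$$

The last lemma controls the sampling error.

**Lemma A.7.** *Let Assumption 1 hold. Let $N$ be an integer with $n^{1/(2s+2)}\le N\le n^{2/5}$, and put $\eta_n=\sqrt{N\log n/n}$. With probability approaching one, uniformly over the distributions considered:*

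*(a) $\max_{K\le N}\|\hat\mu_K-\Pi_K\mu\|_\infty\le C\eta_n$.*

*(b) If $\varepsilon$ is standard normal and independent of $X$, then $\min_{N\le K\le(n-1)/2}\|\hat\mu_K-\mu\|_\infty\ge c\eta_n$.*

*Proof.* Let $p_K(x)$ be nested bases of the spaces $\mathcal T_K$, orthonormal under the law of $X$. Then $|p_K(x)|^2\le\kappa(2K+1)$. The sample Gram matrix of $p_N$ has expected squared Frobenius distance at most $CN^2/n\to0$ from the identity. We work on the event that its eigenvalues lie in $[1/2,2]$.

Put $r_K=\mu-\Pi_K\mu$. Then $\hat\mu_K-\Pi_K\mu=\hat r_K+Z_K$, where $\hat r_K$ and $Z_K$ are the least squares fits to the values $r_K(X_i)$ and $\varepsilon_i$.

(a) We have

$$\|\hat r_K\|_\infty^2\le C(K+1)\Big|\frac1n\sum_ip_K(X_i)r_K(X_i)\Big|^2.$$

The summands have mean zero, so the right side has expectation at most $C(K+1)^{2-2s}/n\le C/n$. Sum over $K\le N$ and use Markov's inequality. This gives $\max_K\|\hat r_K\|_\infty\le\eta_n$, except with probability $C/\log n$.

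Next write $Z_K(x)=\sum_ia_i\varepsilon_i$. The weights depend only on $K$, $x$ and the regressors. They satisfy

$$\sum_ia_i^2\le CN/n,\qquad\max_i|a_i|\le CN/n,\qquad\sum_i|a_i|\le C\sqrt N.$$

Truncate the errors at $1/\eta_n$. The probability that any error is changed is at most $3n\eta_n^4\to0$. The conditional mean of the truncated sum is at most $C\sqrt N\eta_n^3=o(\eta_n)$. By Bernstein's inequality, the centered sum is at most $C\eta_n$, except with conditional probability $2n^{-2}$. The supremum of a member of $\mathcal T_N$ is at most twice its maximum over $8N$ equally spaced points. A union bound over these points and over $K$ proves (a).

(b) Condition on the regressors. The values of $Z_N$ at $2N+1$ equally spaced points form a Gaussian vector with covariance at least $c_0(N/n)I$. Indeed, its coefficients in an $L_2(m)$-orthonormal basis have covariance at least $cI/n$, and evaluation at these points is $\sqrt{2N+1}$ times an orthogonal map.

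For $K\ge N$, $Z_K-Z_N$ is independent of $Z_N$, because the fitted subspaces are nested. So the values of $\hat\mu_K-\mu$ at these points are distributed as i.i.d. $\mathcal N(0,c_0N/n)$ variables plus an independent vector. For large $n$,

$$\mathbb P\Big[\|\hat\mu_K-\mu\|_\infty\le\sqrt{c_0N\log N/n}\ \Big|\ X_1,\dots,X_n\Big]\le\mathbb P\big[|\mathcal N(0,1)|\le\sqrt{\log N}\big]^{2N+1}\le e^{-N^{1/3}}.$$

A union bound over the at most $n$ values of $K$ completes the proof. $\square$

### A.2 CONVERGENCE RATES

*Proof of Theorem 1.* We begin with the upper bound. Put $g=\mu-V_N*\mu$. Then $\|g\|_\infty\le CN^{-s}$, and $\mu-\Pi_K\mu=g-\Pi_Kg$ for all $K\in[N,2N)$.

Fix $y\in[N^{-1/2},1]$, and take a grid of at most $C/y$ points such that each $x$ is within $y/2$ of a grid point $x'$. Define

$$I_K(x')=\int_{y<|t-x'|<\pi}\frac{\overline{\psi_{2K+1}(t)}\,g(t)w(t)}{\sin\frac{x'-t}2}\,dm(t),$$

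where $t$ ranges over the real interval $(x'-\pi,x'+\pi)$. The functions $\psi_1,\psi_3,\psi_5,\dots$ are orthonormal in $L_2(w\,dm)$ on this interval. Bessel's inequality gives

$$\sum_K|I_K(x')|^2\le CN^{-2s}/y.\tag{A.12}$$

Sum this over the grid and apply Lemma A.3. For all but $Cy^{-2}$ values of $K\in[N,2N)$, the index $2K+1$ is $y$-regular and $\max_{x'}|I_K(x')|\le N^{-s}$.

Fix such a $K$, and write $\psi=\psi_{2K+1}$. For $y<|t-x'|<\pi$,

$$\Big|\frac1{\sin\frac{x-t}2}-\frac1{\sin\frac{x'-t}2}\Big|\le\frac{Cy}{|t-x'|^2}.$$

Hence (F2) gives

$$|\Pi_Kg(x)|\le CN^{-s}\int_{|t-x|\le2y}|D_K(x,t)|\,dm+|\psi(x)|\Big(|I_K(x')|+CN^{-s}\,\mathsf P_y[|\psi|w](x')\Big).$$

By regularity and Cauchy–Schwarz, $\mathsf P_y[|\psi|w]\le C$. By Lemma A.2, both the integral and $|\psi(x)|$ are at most $C(Ny)^\gamma$. Thus $B_K\le CN^{-s}(Ny)^\gamma$.

Take $y=C_1/\sqrt j$, with $C_1\ge1$ so large that fewer than $j$ degrees are excluded. If this $y$ exceeds one, then $j$ is bounded, and Lemma A.2(b) with $y=\pi$ gives $B_K\le CN^{\gamma-s}$ for every $K$ in the range. This proves the upper bound.

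For the pointwise remark in Section 3.1, take $x'=x$ and $y=1/N$. Then $|\Pi_Kg(x)|\le CN^{-s}+|\psi(x)||I_K(x)|$. Apply Markov's inequality to (A.12), which holds for this $y$ as well, and to $\sum_{K<2N}|\psi_{2K+1}(x)|^2\le4N$.

We turn to the lower bound. If $j>N/16$, apply Lemmas A.5 and A.6 with $\delta=1$.

If $j\le N/16$, let $L=\lceil C_2\sqrt j\rceil$ for a large constant $C_2$. For each integer $h\in[N/L+1,2N/L]$, an $(h,L)$-patch serves at least $L/8$ degrees. These lie in $[L(h-1),Lh)\subset[N,2N)$, so different values of $h$ serve different degrees. For large $N$ there are at least $\lceil8j/L\rceil$ such integers $h$, and all exceed $h_0$. That many patches have total length at most $(8j/L+1)4A/L\le1$. By Lemma A.5, at least $j$ degrees then have $B_K\ge cN^{-s}(N/L)^\gamma$. $\square$

*Proof of Theorem 2.* Let $N_n=(n/\log n)^{1/(2s+1-\gamma)}$, so that

$$\rho_n=N_n^{\gamma/2-s}=\sqrt{N_n\log n/n}.$$

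Since $5/2<2s+1-\gamma<2s+2$, all values of $N$ used below lie in the range of Lemma A.7 for large $n$.

(a) Apply Theorem 1 with $j=N=\lceil N_n\rceil$. For each distribution it gives a nonrandom $K\in[N,2N)$ with $B_K\le C\rho_n$. Lemma A.7(a), applied with $2N$, gives the result.

For the other two parts, take standard normal errors independent of $X$. By the two parts of Lemma A.7, there is a constant $C_3$ such that

$$\min_{K<N}B_K\ge C_3\sqrt{N\log n/n}\quad\Longrightarrow\quad\mathbb P\big[R_n\ge c\sqrt{N\log n/n}\big]\to1.\tag{A.13}$$

(b) Let $N=2^{I+1}$. Use (A.11) with $\delta_i=\frac14\big(i^{-2}+(I+1-i)^{-2}\big)$ for $1\le i\le I$, and $\delta_i=0$ otherwise. The condition $2^i\delta_i\ge C$ holds for $i_0\le i\le I$, where $i_0$ is a constant. For $K$ at such a level,

$$B_K\ge c\,2^{i(\gamma/2-s)}(I+1-i)^{-\gamma}\ge cN^{\gamma/2-s}.$$

For $K<K_0=2^{i_0}$, we have $\mu-\Pi_{K_0}\mu=(I-\Pi_{K_0})(\mu-\Pi_K\mu)$. Lemma A.2(b) then gives $B_K\ge cB_{K_0}$. Thus $\min_{K<N}B_K\ge cN^{\gamma/2-s}$.

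Choose $N\in(\theta N_n/2,\theta N_n]$ for a small constant $\theta$. The premise of (A.13) holds, and its conclusion is (b).

(c) Use (A.11) with $\delta_i=i^{-2}/2$ for all $i\ge1$. This gives one pair $(w,\mu)$. Treating small $K$ as above, we obtain for all large $N$

$$\min_{K<N}B_K\ge cN^{\gamma/2-s}(\log N)^{-\gamma}.$$

Choose $N=\lfloor\theta N_n(\log n)^{-2\gamma/(2s+1-\gamma)}\rfloor$ with $\theta$ small. By (A.13), with probability approaching one,

$$R_n\ge c\rho_n(\log n)^{-\gamma/(2s+1-\gamma)}.$$

Since $\gamma/(2s+1-\gamma)<1/5$, part (c) follows. $\square$

### A.3 ORTHONORMAL POLYNOMIALS

Constants in this section may also depend on the sequence $(\lambda_k)$ and on the infimum assumed to be positive.

*Proof of Theorem 3.* By monotonicity, (b) is equivalent to $\sum_i2^{-i}\lambda_{2^i}^{2/\gamma}<\infty$.

Assume (b). Apply (A.11) with $\delta_i=c\big(2^{-i}\lambda_{2^{i+2}}^{2/\gamma}+2^{-i/2}\big)$, where $c$ makes the sum at most one. This gives $\|\varphi_{2K+1}\|_\infty\ge c\lambda_{2K+1}$ for all large $K$. Even degrees follow from $\|\varphi_{2K}\|_\infty\ge c\|\varphi_{2K+1}\|_\infty$ in (F1). The finitely many remaining degrees affect only the constant.

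Conversely, assume (a). By Lemma A.2(a), a $y$-regular $k\in[N,4N]$ with $y\ge1/N$ has $\|\varphi_k\|_\infty\le C(Ny)^\gamma$. Put $y_N=\min(1,c_1\lambda_N^{1/\gamma}/N)$, with $c_1$ small. If $y_N\ge N^{-3/4}$, then (a) implies that no $k\in[N,4N]$ is $y_N$-regular. Lemma A.3 therefore gives, for all large $N$,

$$Ny_N^2\le C\mathcal E_N+N^{-1/2}.$$

The right side is summable over $N=2^i$. So $y_N<1$ eventually along this sequence, and $\sum_i2^{-i}\lambda_{2^i}^{2/\gamma}<\infty$. $\square$

*Proof of Theorem 4.* (a) For $y\ge1/k$, the Poisson kernel at height $1/k$ is at most $ky$ times the kernel at height $y$. By (A.2) and $\sigma\ge m$, a $y$-regular $k$ therefore has $\|\varphi_k\|_\infty^2\le Cky$. The second half of the preceding proof applies with $1/2$ in place of $\gamma$. The last assertion follows by taking $\lambda_k=k^{1/4}$.

(b) Aptekarev, Denisov, and Tulyakov (2016) prove that, for fixed $\delta\in(0,1)$ and all large $k$, some probability measure dominating $\delta m$ has $\|\varphi_k\|_\infty\ge c(\delta)\sqrt k$. Rescaling and rotating, we obtain for each large $h$ a measure $\sigma_h\in\mathcal S_2$ with $|\varphi_{2h-1}(1)|^2\ge ch$.

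Let $N$ be a large power of two and $h=\lfloor\sqrt N/\log^2N\rfloor$. Take one of the integers $L$ from Lemma A.6, and $K\in[N,2N)$ satisfying (A.8). Let $\sigma^0$ consist of $L$ compressed copies of $\sigma_h$, rotated so that two consecutive copies of the point $0$ lie at $x_\pm=\pm\pi/L$. By (F2) and (F5), as in Step 1 of Lemma A.5,

$$|D_K^0(x_+,x_-)|\ge\frac{ch}{\sin(\pi/L)}\ge cN.\tag{A.14}$$

Fix a small $\epsilon>0$, and define

$$\ell=\lceil\log N\rceil,\qquad J=\lfloor\epsilon L/\ell\rfloor,\qquad\Lambda(t)=\Big(\frac{\sin(Jt/2)}{J\sin(t/2)}\Big)^{2\ell}.$$

Then $\Lambda\in\mathcal T_{\ell J}$ and $0\le\Lambda\le1=\Lambda(0)$. Bernstein's inequality for trigonometric polynomials gives $\Lambda(x_+)=\Lambda(x_-)\ge1-\pi\epsilon$. Outside the arc $\mathcal I=\{|t|<3\pi/J\}$, we have $\Lambda\le N^{-2}$.

Let $\sigma\in\mathcal S_M$ agree with $\sigma^0$ on $\mathcal I$. For $g\in\mathcal T_{2N}$, (F2) gives $\|g\|_\infty^2\le(4N+1)\int g^2d\sigma$. Hence, for large $N$,

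$$\int(g\Lambda)^2d\sigma^0\le(1+\epsilon)\int g^2d\sigma,$$

and the same holds with the two measures exchanged.

Let $\mathsf D_K$ be the $2\times2$ matrix of values of $D_K$ at $x_\pm$. Its quadratic form at $(a_+,a_-)$ is

$$\sup_{0\ne g\in\mathcal T_K}\frac{(a_+g(x_+)+a_-g(x_-))^2}{\int g^2d\sigma}.$$

Multiplying trial polynomials by $\Lambda$ shows that, in the positive semidefinite order,

$$(1+C\epsilon)^{-1}\mathsf D^0_{K-\ell J}\le\mathsf D_K\le(1+C\epsilon)\mathsf D^0_{K+\ell J}.$$

The matrix $\mathsf D_K^0$ satisfies the same bounds. By (F5) and (F2), $\|\varphi_l^0\|_\infty^2\le l/L+1\le Ch$ for $l\le2(K+\ell J)$. So the positive semidefinite matrix $\mathsf D^0_{K+\ell J}-\mathsf D^0_{K-\ell J}$ has trace at most $C\ell Jh\le C\epsilon N$. All these matrices have norm at most $CN$. Therefore $\|\mathsf D_K-\mathsf D^0_K\|\le C\epsilon N$.

For small fixed $\epsilon$, (A.14) and (F2) now give

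$$\|\varphi_{2K+1}\|_\infty^2\ge\sin(\pi/L)\,|D_K(x_+,x_-)|\ge ch.$$

At level $N$ we need at most $16h$ such arcs. Their total length is at most $Ch^2(\log N)/N\le C/\log^3N$, which is summable over powers of two. Starting from a sufficiently large level, place translates of all these arcs disjointly. Let $\sigma$ equal the corresponding translate of $\sigma^0$ on each arc, and equal $m$ elsewhere.

Each arc is longer than a period of its measure, so its mass is at most four times its $m$-measure. Hence $\sigma\in\mathcal S_M$ if the starting level is large enough. We have shown that $\|\varphi_k\|_\infty\ge ck^{1/4}/\log k$ for all large odd $k$. Even degrees follow from (F1), and small degrees by reducing $c$. $\square$

## REFERENCES

- Alexis, M., A. Aptekarev, and S. Denisov, 2022, Continuity of weighted operators, Muckenhoupt $A_p$ weights, and Steklov problem for orthogonal polynomials. *International Mathematics Research Notices*. arXiv:1912.09377.
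- Aptekarev, A., S. Denisov, and D. Tulyakov, 2016, On a problem by Steklov. *Journal of the American Mathematical Society*, 29, 1117–1165.
- Belloni, A., V. Chernozhukov, D. Chetverikov, and K. Kato, 2015, Some new asymptotic theory for least squares series: Pointwise and uniform results. *Journal of Econometrics*, 186, 345–366.
- Bessonov, R., and S. Denisov, 2021, Zero sets, entropy, and pointwise asymptotics of orthogonal polynomials. *Journal of Functional Analysis*, 280, 109002.
- Busko, E., 1970, Fonctions continues et fonctions bornées non adhérentes dans $L^\infty(T)$ à la suite de leurs sommes partielles de Fourier. *Studia Mathematica*, 34, 319–337.
- Cattaneo, M. D., and M. H. Farrell, 2013, Optimal convergence rates, Bahadur representation, and asymptotic normality of partitioning estimators. *Journal of Econometrics*, 174, 127–143.
- Chen, X., and T. M. Christensen, 2015, Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. *Journal of Econometrics*, 188, 447–465.
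- de Jong, R. M., 2002, A note on "Convergence rates and asymptotic normality for series estimators": Uniform convergence rates. *Journal of Econometrics*, 111, 1–9.
- Denisov, S. A., 2018, The growth of polynomials orthogonal on the unit circle with respect to a weight $w$ that satisfies $w,w^{-1}\in L^\infty(\mathbb T)$. *Sbornik: Mathematics*, 209, 985–1018.
- Huang, J. Z., 2003, Local asymptotics for polynomial spline regression. *Annals of Statistics*, 31, 1600–1635.
- Jones, W. B., O. Njåstad, and W. J. Thron, 1989, Moment theory, orthogonal polynomials, quadrature, and continued fractions associated with the unit circle. *Bulletin of the London Mathematical Society*, 21, 113–152.
- Khrushchev, S., 2001, Schur's algorithm, orthogonal polynomials, and convergence of Wall's continued fractions in $L^2(\mathbb T)$. *Journal of Approximation Theory*, 108, 161–248.
- Lubinsky, D. S., 2009, A new approach to universality limits involving orthogonal polynomials. *Annals of Mathematics*, 170, 915–939.
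- Newey, W. K., 1997, Convergence rates and asymptotic normality for series estimators. *Journal of Econometrics*, 79, 147–168.
- Pichorides, S. K., 1972, On the best values of the constants in the theorems of M. Riesz, Zygmund and Kolmogorov. *Studia Mathematica*, 44, 165–179.
- Rakhmanov, E. A., 1979, On Steklov's conjecture in the theory of orthogonal polynomials. *Matematicheskii Sbornik*, 108, 581–608.
- Simon, B., 2005, *Orthogonal Polynomials on the Unit Circle*, Parts 1 and 2. American Mathematical Society.
- Stone, C. J., 1982, Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10, 1040–1053.
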